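# Fast Approximate Diffusive Stencil Computations with Moving and Free Boundaries in Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Running a stencil for $T$ steps on $N$ cells takes $\Theta(NT)$ work if every update is performed. Gregory recently reduced this to near-linear in $N$, $T$ and the total variation of the boundary, for a linear stencil on one interval whose endpoints are reported by an oracle. We prove bounds of this kind in every fixed dimension, for any number of regions, and for boundaries that the algorithm must find by itself. In exchange we allow an additive error $\varepsilon$ and require the stencil to be *diffusive*: its coefficients are nonnegative and dominated by those of a random walk that spreads like Brownian motion. Work is counted in arithmetic operations.

If a linear stencil has its rule changed at one cell at a time, online, we handle each change and each query in worst-case work polylogarithmic in the grid size, $T$ and $1/\varepsilon$. A boundary that stands still with fixed data costs nothing.

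If the update is built from affine rules by maxima and minima, the solution decides which rule applies. We compute the solution with no oracle, in work almost linear in the input size, the total variation of the level sets of the differences between rules, and the number of near-ties between rules.

Two consequences follow, for inverse-polynomial $\varepsilon$ on a cubic grid. Time-homogeneous optimal stopping with an arbitrary bounded payoff and a polynomial horizon takes $N^{1+o(1)}$ deterministic work. The explicit scheme for the two-phase Stefan problem, over a fixed physical time, takes $N^{1+o(1)}$ expected work when the initial temperature is smooth and the melting point is uniformly random.

## 1 Introduction

In a stencil computation each cell of a grid takes its next value from the current values of the cells around it. In a *free-boundary* stencil there are several candidate rules, and the values themselves select one. An option is held or exercised; a material is solid, melting or liquid. Each cell usually changes rule far less often than it changes value, so one would like to pay for the changes of rule only.

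Gregory [13] takes a step in this direction for one interval in one dimension, with the boundary supplied from outside. That paper leaves higher dimensions open, and shows that its schedule loses a factor equal to the number of regions. Here we treat higher dimensions, many regions and an unknown boundary together.

**The difficulty.** Algorithms based on the Fast Fourier Transform skip the interior of a region but visit its boundary at every step. Suppose a front crosses a grid of side $n$ once in $T=n^2$ steps, as is typical of heat flow. Only $n^d$ cells change rule, but the boundary has $n^{d+1}$ points in space and time. We must therefore skip most of the boundary too, although it may have any shape.

Removing the oracle raises a second problem. A change of rule perturbs the solution everywhere, and the next change can occur anywhere. It must be located without inspecting the cells.

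**The setting.** The dimension $d$ and the stencil radius are constants. The grid is any set $\Omega\subseteq[0,n)^d$ of $N$ cells. The update at a cell is a max–min expression in a constant number of affine *pieces*. Each piece either averages nearby values with diffusive coefficients or holds the cell's own value, and then adds a constant. Initial values and constants are at most $1$ in absolute value. The expressions may differ from cell to cell and may be replaced online. Throughout,
$$\Lambda=\log(nT/\varepsilon),\qquad W=\Lambda^{O(1)}\,2^{O(\sqrt{\log(nT)\log\Lambda})}.$$
Thus $W=(nT)^{o(1)}$ whenever $\log(1/\varepsilon)$ is polylogarithmic in $nT$.

**The parameter.** Let $K$ count the replacements, one for each cell and time. If a region $\Omega_t$ moves in a prescribed way and the cells outside it carry fixed values, then $K\le\sum_t|\Omega_t\,\triangle\,\Omega_{t-1}|$, the total variation of the region.

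For a free boundary, call the difference of two pieces a *gap*. Let $B(c)$ count the times a gap crosses the level $c$ along the true solution, over all cells. The free boundary lies where gaps change sign, so $B(0)$ bounds its total variation. We charge
$$\mathcal B=\int_{\mathbb R}\frac{B(c)}{|c|+\varepsilon}\,dc\;\le\;O(\Lambda)\max_c B(c).\tag{1}$$
We also charge the number $Z$ of *near-ties*, the points of space and time at which some gap has absolute value at most $\varepsilon$.

### 1.1 Prior work and what it assumes

Ahmad et al. [2] evaluate a homogeneous linear stencil on a box in $\tilde O(N+TN^{1-1/d})$ work. Gaussian approximations give faster approximate algorithms for certain linear stencils [3]. Bentley et al. [6] allow several regions that move at bounded speed, at a cost that includes the number of boundary cells summed over time. Gregory [13] removes the speed limit for a single interval. In all of these the regions are supplied.

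The free boundary is computed in [1], which prices one-asset American calls and puts in $O(T\log^2T)$ work. That algorithm relies on a structural fact about those payoffs: the boundary is a single point, moving in one direction by at most one cell per step.

### 1.2 Results

| | Work | Regions | Boundary | Values |
|---|---|---|---|---|
| Direct simulation | $\Theta(NT)$ | any | found | exact |
| Ahmad et al. [1] | $O(T\log^2T)$ | $d=1$, calls and puts | found | exact |
| Gregory [13] | $\tilde O(N+T+\text{travel})$ | $d=1$, one interval | supplied | exact |
| Theorem 6.2 | $(N+K)\Lambda^{O(1)}$ | any | supplied | $\pm\varepsilon$ |
| Theorem 6.5 | $(N+K+\mathcal B+Z)W$ | any | found | $\pm\varepsilon$ |

*Table 1. The last two rows need a diffusive stencil. The first and third do not.*

For diffusive stencils we prove the following.

1. **Prescribed motion** (Theorem 6.2). For a linear stencil, replacing the rule at a cell and reading the value at any point each take $\Lambda^{O(1)}$ worst-case work.
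2. **Free boundaries** (Theorem 6.5). A deterministic algorithm solves a max–min stencil in $(N+K+\mathcal B+Z)W$ work. Any value can then be read in $\Lambda^{O(1)}$ work. The active piece is identified exactly at every point that is not a near-tie.
3. **Optimal stopping** (Theorem 7.1). With time-independent data and any bounded payoff, the work is $NW$. Nothing is assumed about the exercise region or about ties.
4. **The two-phase Stefan problem** (Theorem 7.2). Here fronts can advance and retreat. For a uniformly random melting point the expected work is $N(1+\chi T)W$, where $\chi$ bounds the discrete Laplacian of the initial temperature.

**Scope.** We approximate the given recurrence, and make no claim about its distance from a differential equation. Wave equations and strong drift are not diffusive. Changing the coefficients of every cell counts as $N$ replacements, and each new boundary value counts as one. Our theorems therefore do not contain the exact theorem of [13]. Theorem 6.5 pays for all level sets and for near-ties, and on an unfavourable input it is no faster than direct simulation. The exponents of $\Lambda$ are large, and we do not study span.

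**Roadmap.** Section 2 credits the ideas we build on, and Section 3 gives the definitions. Section 4 describes a data structure for linear stencils and a schedule that uses it to find the free boundary. Section 5 proves both correct and Section 6 bounds their work. Section 7 treats the two applications, and Section 8 lists what remains open.

## 2 Related work

**Compression of local solutions.** Bebendorf and Hackbusch [5] iterate an interior estimate over nested domains to show that local solutions of an elliptic equation lie close to a space of polylogarithmic dimension. Parabolic counterparts appear in [7, 18]. Lemma 5.1 uses the same iteration, with a hitting estimate in place of an energy estimate. Our recursion resembles Kraus's assembly of Schur complements from overlapping subdomains [14]. Local updates of hierarchical factorizations are studied in [16]. Storing repeated blocks of space and time once is the idea of Gosper's Hashlife [12].

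**Fast solvers.** Near-linear algorithms are known for heat flow on a fixed undirected graph [17] and for a stationary obstacle problem on a graph [8]. For the continuous heat equation in a smooth moving planar domain, recent integral equation methods have observed cost proportional to the number of boundary points times the number of steps [19].

**Event-driven computation.** Our schedule maintains certificates and repairs those that fail, as a kinetic data structure does [4]. Here one event changes the future of every certificate, so individual failure times cannot be kept in a queue.

## 3 Model and cost

We count real arithmetic operations and comparisons, as in [13]. Assume $n,T\ge2$ and $0<\varepsilon\le\frac12$. Implied constants depend on the dimension $d$, the radius $\sigma\ge1$, a bound $b\ge2$ on the number of pieces, and the constant $C_0$ of Definition 3.1.

### 3.1 Points and tiles

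Write $|\cdot|$ for the maximum norm and $E=\{e\in\mathbb Z^d:|e|\le\sigma\}$. A *point* is a pair $p=(x,t)\in\mathbb Z^d\times\mathbb Z$. Its *inputs* are the points $(x+e,t-1)$ with $e\in E$. For a function $u$, the vector of its values at these inputs is $u[p]\in\mathbb R^E$. A point of a set is *interior* if the set contains all its inputs.

A *tile of level $\ell\ge0$* is a translate of $[0,2^\ell)^d\times[0,4^\ell)$ by an element of $2^\ell\mathbb Z^d\times4^\ell\mathbb Z$. Its two factors are its *cube* and its *period*, and it *starts* at the first time $t_Q$ of its period. A tile of positive level has $2^{d+2}$ *children*. We write $Q^+$ for the union of $Q$ and the $3^{d+1}-1$ adjacent tiles of its level.

Let $L$ be least with $2^L\ge\max(n,T+1,2\sigma)$. The *root* $Q_*$ is the level-$L$ tile at the origin. It contains $\Omega\times[0,T]$.

### 3.2 Diffusive coefficients

A *medium* assigns a probability vector $\pi_p$ on $E$ to every point $p$. Its *walk* moves from $p$ to $p+(e,-1)$ with probability $\pi_p(e)$. Let $X_i$ be the spatial position after $i$ steps.

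**Definition 3.1 (Diffusive).** A medium is *diffusive*, with integer constant $C_0$, if the following hold from every starting point.

- **(D1)** For all $j\ge1$ and $\lambda>0$, $\Pr[\max_{i\le j}|X_i-X_0|\ge\lambda\sqrt j\,]\le C_0e^{-\lambda/C_0}$.
- **(D2)** For all $j\ge0$, if a set $S$ contains at least a third of every level-$j$ tile, then the walk visits $S$ within $C_04^j$ steps with probability at least $1/C_0$.

A field of coefficients $a_p\in\mathbb R^E$ is *diffusive* if $0\le a_p\le\pi_p$ entrywise for some diffusive medium.

Setting $a_p=0$ prescribes the value at $p$. Doing so on an arbitrary set preserves the definition, so no condition on the shape of a region will arise.

**Proposition 3.2 (Examples).** Fix $\kappa>0$, and let $E_1$ consist of $0$ and the $2d$ unit vectors. The following media are diffusive, with $C_0$ depending only on the fixed parameters.

- (a) One fixed vector $\pi$ of mean zero that is positive on $E_1$.
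- (b) $\pi_{(x,t)}(e)$ proportional to $w_{x,x+e}$ for $e\in E_1$, where $w_{xy}=w_{yx}\in[\kappa,1]$.
- (c) Any vectors $\pi_p$ of mean zero that are at least $\kappa$ on $E_1$, varying arbitrarily in space and time.
- (d) Any $\pi'$ that agrees with a diffusive medium $\pi$ outside the times $1,\dots,T$ and satisfies $|\pi'_p-\pi_p|\le cT^{-1/2}\min(\pi_p,\pi'_p)$ entrywise, for a constant $c$.

*Proof.* In (a) and (c), (D1) is Azuma's maximal inequality. In (b), Delmotte [9] proves
$$C^{-1}i^{-d/2}e^{-C|y-X_0|^2/i}\le\Pr[X_i=y]\le Ci^{-d/2}e^{-|y-X_0|^2/(Ci)}$$
whenever $y$ is within graph distance $i$ of $X_0$. The upper bound controls the tail at each fixed time. The strong Markov property at the first exit then gives (D1).

In (a) by the local limit theorem, and in (b) by the lower bound, there is $C'$ such that $\Pr[X_i=y]=\Omega(2^{-jd})$ for $|y-X_0|\le2^j$ and $C'4^j\le i\le(C'+2)4^j$. This range contains a level-$j$ tile. The set $S$ contains a third of some time slice of that tile, which gives (D2).

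For (c) we use the discrete weak Harnack inequality of Kuo and Trudinger [15], in the following form. There are constants $q>0$ and $0<c_1<c_2\le C$ with this property. Suppose $H\ge0$ and $H(p)\ge\pi_p\cdot H[p]$ everywhere. Then for $R\ge C$ the mean of $H^q$ over
$$\{(y,t'):|y-x|\le R,\ c_1R^2\le t-t'\le c_2R^2\}$$
is at most $CH(x,t)^q$. Let $H(p)$ be the probability that the walk from $p$ visits $S$ at a time coordinate at least $t-CR^2$. Take $R$ to be a constant multiple of $2^j$, large enough for the displayed set to contain a level-$j$ tile. Then $H=1$ on a constant fraction of that set, and (D2) follows.

In (d), the likelihood ratio of the two path laws has second moment at most $(1+c^2/T)^T\le e^{c^2}$, in either direction. By Cauchy–Schwarz, the probabilities $\alpha,\alpha'$ of any event satisfy $\alpha'^2\le e^{c^2}\alpha$ and $\alpha^2\le e^{c^2}\alpha'$. So both conditions transfer. ∎

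Case (d) covers the small drift in a discretized convection–diffusion equation. Sections 4 to 6 use only Definition 3.1.

### 3.3 The update

**Definition 3.3 (Max–min stencil).** A *piece* is a function $\xi\mapsto a\cdot\xi+f$ on $\mathbb R^E$ with $|f|\le1$. It is a *hold* if $a\cdot\xi=\xi(0)$. A *formula* combines at most $b$ pieces by an expression of constant size in $\max$ and $\min$. Given formulas $F_p$ and initial values $|u_0|\le1$, the *solution* is
$$u(x,0)=u_0(x),\qquad u(p)=F_p(u[p])\quad\text{for }p\in\Omega\times[1,T],$$
with $u=0$ outside $\Omega\times[0,T]$. The stencil is *diffusive* if every way of choosing, at each point, either zero or the coefficients of a piece other than a hold gives a diffusive field with constant $C_0$.

In a diffusive stencil every piece, and hence every formula, is nondecreasing and $1$-Lipschitz. In particular $|u|\le T+1$.

A formula is *installed* at $(x,t)$ if $t=1$ or $F_{(x,t)}\ne F_{(x,t-1)}$. The input lists the $N+K$ installations in chronological order.

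### 3.4 Variation on a logarithmic scale

A formula has one gap for each pair of its pieces. Consider the triples $(x,t,s)$ in which $(x,t)\in\Omega\times[1,T]$, no formula is installed there, and $s$ is a gap of $F_{(x,t)}$. Then $B(c)$ is the number of triples for which exactly one of $s(u[x,t-1])$ and $s(u[x,t])$ exceeds $c$. Gaps are $O(T)$ in absolute value, which gives the inequality in (1).

For $\tau>0$ let $\psi_\tau(y)=\int_0^y dc/(|c|+\tau)$. For any function $w$, put
$$V_\tau(w)=\sum_{(x,t,s)}\bigl|\psi_\tau(s(w[x,t]))-\psi_\tau(s(w[x,t-1]))\bigr|.$$
Exchanging sum and integral shows that $\mathcal B=V_\varepsilon(u)$. The function $\psi_\tau$ is $1/\tau$-Lipschitz. Since $|c|\le|\bar y|+|c-\bar y|$, it also satisfies
$$|\psi_\tau(y)-\psi_\tau(\bar y)|\ge\ln\Bigl(1+\frac{|y-\bar y|}{|\bar y|+\tau}\Bigr).\tag{2}$$

## 4 The algorithm

### 4.1 Labels and operations

A *label* consists of coefficients $a\in\mathbb R^E$, a source that is an affine function of time, and at most $b^2$ affine functions on $\mathbb R^E$ called *gauges*. The *null* label has zero coefficients, zero source and no gauges.

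A *labelling* gives each point a label and is null outside $\Omega\times[0,T]$. Write $a_p$, $f_p$ and $\mathcal G_p$ for the coefficients, the value of the source and the gauges at $p$. The *residual* of a function $w$ at $p$ is $w(p)-a_p\cdot w[p]-f_p$. The *solution* $v$ of the labelling is the unique function with zero residual everywhere. A labelling is *admissible* if its coefficients are diffusive and $|v|\le3T$.

Fix an accuracy $\delta$ with $\log(1/\delta)=O(\Lambda)$ and an even integer $P\ge2$. Starting from the null labelling, we support three operations.

- **Set**$(x,t,\text{label})$ puts the label on $\{x\}\times[t,T]$. Calls come in nondecreasing order of $t$.
- **Query**$(p)$ returns $v(p)$ to within $\delta$.
- **Probe**$(Q)$, for a tile $Q\subseteq Q_*$, returns $\sum_{p\in Q}\sum_{g\in\mathcal G_p}g(\xi_p)^P$ for some vectors $\xi_p$ with $|\xi_p-v[p]|\le\delta$.

Query and Probe may refer to the future. They then describe what will happen if no further label is set.

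### 4.2 Summaries of tiles

Let $k=O(\Lambda^2)$ be the integer chosen in Theorem 5.3, let $C_1$ be the constant of Lemma 5.1, and put
$$\mu=\min\bigl(L,\lceil\log_2(C_1k+\sigma)\rceil\bigr).$$
For a tile $Q$ of level $\ell\ge\mu$, the *sketch* $\operatorname{sk}_Qw$ lists the means of $w$ over the tiles of level $\ell-\mu$ in $Q^+$. At every level it has $D=3^{d+1}2^{(d+2)\mu}=\Lambda^{O(1)}$ entries.

We attach two polynomials on $\mathbb R^D$ to $Q$. The quadratic $q_Q$ will be moderate only at sketches of near-solutions. The polynomial $\Phi_Q$, of degree at most $P$, sums the powers of the gauges. We also define a function $\operatorname{dec}_Qz$ on $Q^+$ for each $z\in\mathbb R^D$, which is never written out.

*Level $\mu$.* Here a sketch $z$ is simply a function on $Q^+$. Put $\operatorname{dec}_Qz=z$ and
$$q_Q(z)=\sum_{p\in Q^+}z(p)^2+4^k\sum_{p\text{ interior to }Q^+}\bigl(z(p)-a_p\cdot z[p]-f_p\bigr)^2,$$
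$$\Phi_Q(z)=\sum_{p\in Q}\sum_{g\in\mathcal G_p}g(z[p])^P.$$

*Level $\ell>\mu$.* Let $\mathcal C(Q)$ be the set of the $\nu=3^{d+1}2^{d+2}$ tiles of level $\ell-1$ in $Q^+$. Consider vectors $y$ with one entry for each tile of level $\ell-1-\mu$ in $\bigcup_{R\in\mathcal C(Q)}R^+$. Write $y_R$ for the entries inside $R^+$, so that neighbouring $R$ share entries. Say that $y$ *refines* $z$ if each entry of $z$ is the mean of the entries of $y$ on the children of its tile. Put
$$q_Q(z)=\min_{y\text{ refines }z}\ \sum_{R\in\mathcal C(Q)}q_R(y_R).\tag{3}$$
By induction $q_Q$ is a nonnegative, strictly convex quadratic. The minimizer $y(z)$ is unique and affine in $z$. Finally put
$$\operatorname{dec}_Qz=\operatorname{dec}_R\,y(z)_R\ \text{ on each }R\in\mathcal C(Q),\qquad \Phi_Q(z)=\sum_{R\text{ child of }Q}\Phi_R(y(z)_R).$$

The *summary* of $Q$ consists of $q_Q$, $\Phi_Q$ and, above level $\mu$, the map $y(\cdot)$. Lemma 6.1 explains how Set maintains the summaries.

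Query and Probe both descend from the root. Let $z_{Q_*}$ minimize $q_{Q_*}$, and for a child $R$ of $Q$ let $z_R=y(z_Q)_R$.

- Query$(p)$ returns $z_Q(p)$ for the level-$\mu$ tile $Q$ containing $p$. It returns $0$ if $p\notin Q_*$.
- Probe$(Q)$ returns $\Phi_Q(z_Q)$. If the level of $Q$ is below $\mu$, it instead queries the inputs of the fewer than $D$ points of $Q$.

### 4.3 The refresh schedule

To solve a max–min stencil, we commit each cell to one piece and keep that piece until some gap has changed by a noticeable fraction of its size. Put
$$\theta=2^{-3-\lceil(d+2)L/P\rceil},\qquad \tau=\frac{\theta\varepsilon}{200\,bT},\qquad \delta=\frac{\theta\tau}{8b^2LT^2},\qquad \Gamma=\sigma+\Bigl\lceil C_0\ln\frac{6C_0T^2}{\delta}\Bigr\rceil.$$
Then $\log(1/\delta)$ and $\Gamma$ are $O(\Lambda)$, and $\theta|Q|^{1/P}\le\frac18$ for every tile $Q\subseteq Q_*$.

**Refreshing $x$ at time $t$.** Query the inputs of $(x,t)$, obtaining a vector $\bar\xi$. Select a piece $\xi\mapsto a\cdot\xi+f$ whose value at $\bar\xi$ is $F_{(x,t)}(\bar\xi)$. Call Set at $(x,t)$ with this piece and with one gauge for each gap $s$:
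$$g_s(\xi)=\frac{s(\xi)-s(\bar\xi)}{|s(\bar\xi)|+\tau}.$$
If the piece is a hold, the label has zero coefficients, and its source at time $t'$ is $\bar\xi(0)+(t'-t+1)f$. Every gauge is $2/\tau$-Lipschitz.

**Testing a tile.** A tile $Q$ of level $\ell$ *fails* its test if
$$\text{Probe}(Q)\ge|Q|\,\theta_\ell^P,\qquad\text{where }\theta_\ell=(1+\ell/L)\,\theta.$$
The tile is *near* $(x,t)$ if $t$ lies in its period and $x$ is within $\Gamma2^\ell$ of its cube.

**Algorithm 1.** The queue is a set of tiles contained in $Q_*$.

1. For each $x\in\Omega$, call Set at $(x,0)$ with zero coefficients, source $u_0(x)$ and no gauges. Queue $Q_*$.
2. Take in increasing order the times $t\le T$ at which a queued tile starts or a formula is installed. At each, do the following.
   - (a) While some queued tile starts at $t$, remove one of highest level and test it. If it fails and has positive level, queue its children.
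   - (b) Refresh every $x$ for which the tile $\{(x,t)\}$ failed or a formula is installed at $(x,t)$.
   - (c) For each such $x$, queue every tile that starts after $t$ and whose parent is near $(x,t)$.

A passed test certifies a whole tile in advance. Step (c) withdraws that certificate where a refresh may have spoiled it.

## 5 Correctness

### 5.1 Local means determine a solution

**Lemma 5.1 (Zero means force decay).** There is a constant $C_1$ with the following property. Let the coefficients be diffusive, let $r=2^j$ with $j\ge0$, and let $k\ge1$ be an integer. Let $Y$ be the set of points within $C_1kr$ of $p$ in space and within $C_1kr^2$ in time. Suppose $w:Y\to[-M,M]$ has mean zero on every level-$j$ tile in $Y$, and $|w(p')-a_{p'}\cdot w[p']|\le\rho$ at every interior point $p'$. Then
$$|w(p)|\le2^{-k}M+C_1r^2\rho.$$

*Proof.* By (D1) there is a constant integer $\lambda$ such that, within $C_0r^2$ steps, the walk moves a distance $\lambda r$ with probability at most $1/(2C_0)$. Put $h=\lambda+\sigma+C_0+1$ and $C_1=4C_0h$. For $0\le i\le4C_0k$, let $Y_i$ be the set of points within $ihr$ of $p$ in space and $ihr^2$ in time. Let $M_i=\max_{Y_i}|w|$.

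Fix $i<4C_0k$. Let $S$ consist of the points of $Y_{i+1}$ where $w\le M_{i+1}/2$, together with all level-$j$ tiles not contained in $Y_{i+1}$. On a tile inside $Y_{i+1}$ the function $w$ has mean zero and is at least $-M_{i+1}$. So it exceeds $M_{i+1}/2$ on at most two thirds of that tile, and (D2) applies to $S$.

Start the walk at any $p'\in Y_i$. Stop it when it is in $S$, has made $C_0r^2$ steps, or has moved a distance $\lambda r$. Every point it visits has its level-$j$ tile inside $Y_{i+1}$, and every point before the last is interior to $Y_{i+1}$. It stops in $S$ with probability at least $1/(2C_0)$.

Since $0\le a\le\pi$, the positive part satisfies $w^+(p'')\le\pi_{p''}\cdot w^+[p'']+\rho$ at interior points $p''$. Optional stopping gives
$$w^+(p')\le\Bigl(1-\frac1{4C_0}\Bigr)M_{i+1}+C_0r^2\rho.$$
The same holds for $-w$, so the right side bounds $M_i$. Iterating gives $M_0\le e^{-k}M+4C_0^2r^2\rho$. ∎

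The lemma needs means rather than point samples. A sample at a point with prescribed value says nothing about the points around it.

### 5.2 The summaries are accurate

Put
$$M=3T\nu^{L/2},\qquad\rho_\ell=(3+2C_14^L)^{\ell-\mu}\,2^{-k}M.$$

**Lemma 5.2 (Gluing).** Let the coefficients be diffusive, let $Q$ have level $\ell\in[\mu,L]$, and suppose $q_Q(z)\le M^2$. Then $w=\operatorname{dec}_Qz$ has the following properties.

- (a) $\operatorname{sk}_Qw=z$ and $|w|\le M$.
- (b) Its residual is at most $\rho_\ell$ in absolute value at every interior point of $Q^+$.
- (c) Let $\ell>\mu$, $R\in\mathcal C(Q)$ and $w_R=\operatorname{dec}_R\,y(z)_R$. If $p'\in Q^+$ is an input of a point of $R$, then $|w(p')-w_R(p')|\le\rho_\ell$.

*Proof.* At level $\mu$, (a) and (b) follow from the definition of $q_Q$. Let $\ell>\mu$. The terms of (3) are nonnegative, so each is at most $M^2$, and the induction hypothesis applies to every $w_R$. Part (a) follows because $y(z)$ refines $z$.

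For (c), let $R'\in\mathcal C(Q)$ contain $p'$, so that $w(p')=w_{R'}(p')$. Put $r=2^{\ell-1-\mu}$. Since $\mu<L$, we have $2^\mu\ge C_1k+\sigma$. Hence the set $Y$ of Lemma 5.1, centred at $p'$, lies in both $R^+$ and $R'^+$.

By (a), both $w_R$ and $w_{R'}$ have the means prescribed by $y(z)$. Their difference therefore has mean zero on each tile of level $\ell-1-\mu$ in $Y$. The difference is bounded by $2M$, and it satisfies the homogeneous equation up to $2\rho_{\ell-1}$. Lemma 5.1 gives
$$|w(p')-w_R(p')|\le2\cdot2^{-k}M+2C_14^L\rho_{\ell-1}\le\rho_\ell-\rho_{\ell-1}.$$

For (b), let $p\in R$ be interior to $Q^+$. It is also interior to $R^+$, and $w(p)=w_R(p)$. The entries of $a_p$ are nonnegative with sum at most one. So the residuals of $w$ and $w_R$ at $p$ differ by at most $\rho_\ell-\rho_{\ell-1}$. ∎

**Theorem 5.3 (Query and Probe).** Let $k$ be least with $(T+2+L)(3+2C_14^L)^L2^{-k}M\le\delta$. Then $k=O(\Lambda^2)$, and Query and Probe meet their specifications whenever the current labelling is admissible.

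*Proof.* The bound on $k$ holds because $L=O(\Lambda)$.

At level $\mu$ the solution $v$ has zero residual, so $q_Q(\operatorname{sk}_Qv)\le D(3T)^2\le\nu^\mu(3T)^2$. Using the means of $v$ as $y$ in (3) gives $q_Q(\operatorname{sk}_Qv)\le\nu^\ell(3T)^2$ at level $\ell$. Hence $q_{Q_*}(z_{Q_*})\le M^2$. By (3), the same bound holds at every tile of the descent.

Let $w=\operatorname{dec}_{Q_*}z_{Q_*}$. On $Q_*$, Query returns the values of $w$. By Lemma 5.2(b),
$$|(w-v)(p)-a_p\cdot(w-v)[p]|\le\rho_L$$
at every interior point of $Q_*^+$. If $a_p\ne0$, then $p\in\Omega\times[0,T]$ and the inputs of $p$ are interior as well. Induction on time gives $|w-v|\le(T+2)\rho_L$ at all interior points. This proves the claim for Query, and for Probe below level $\mu$.

Expanding $\Phi_Q(z_Q)$ gives the required sum with $\xi_p=z_R[p]$, where $R$ is the level-$\mu$ tile containing $p$. Applying Lemma 5.2(c) once per level gives $|\xi_p-w[p]|\le L\rho_L$. So $|\xi_p-v[p]|\le(T+2+L)\rho_L\le\delta$. ∎

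The summaries depend only on the current labelling, so these errors do not accumulate over calls to Set.

### 5.3 The schedule misses nothing

Every labelling made by Algorithm 1 is admissible, by induction on the calls to Set. Its coefficients are diffusive by Definition 3.3. Each step raises the largest absolute value by at most $1+\delta$, where $\delta$ accounts for the first step of a hold. So its solution is bounded by $1+2T\le3T$.

For $p=(x,t)$ define the paraboloid
$$\Pi(p)=\{(x',t'):t'<t,\ |x'-x|\le\Gamma\sqrt{t-t'}\,\}.$$
A refresh at a point outside $\Pi(p)$ changes no label inside it, since it affects only that cell from that time on.

**Lemma 5.4 (Locality).** Let $p=(x,t)$ with $1\le t\le T$. If two admissible labellings agree on $\Pi(p)$, their solutions satisfy $|v[p]-v'[p]|\le\delta$.

*Proof.* Let $w=|v-v'|$, and let $\pi$ be a diffusive medium for the first labelling. Then $w\le6T$, $w$ vanishes at time $-1$, and $w(p')\le\pi_{p'}\cdot w[p']$ on $\Pi(p)$.

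Run the walk from an input of $p$ until it leaves $\Pi(p)$ or reaches time $-1$. Leaving at step $i$ requires $1\le i\le T$ and $|X_i-X_0|\ge(\Gamma-\sigma)\sqrt i$. By (D1) and optional stopping, $w$ at that input is at most $6T\cdot TC_0e^{-(\Gamma-\sigma)/C_0}\le\delta$. ∎

For a labelling with solution $v$, put
$$\|Q\|=\Bigl(\frac1{|Q|}\sum_{p\in Q}\sum_{g\in\mathcal G_p}g(v[p])^P\Bigr)^{1/P}.$$
By Minkowski's inequality, changing each $v[p]$ by at most $\delta$ changes $\|Q\|$ by at most
$$\eta=2b^2\delta/\tau\le\theta/(4L).$$
So a test compares $\theta_\ell$ with a number within $\eta$ of $\|Q\|$.

From now on $v$ denotes the solution of the final labelling.

**Lemma 5.5 (Gauges stay small).** In the final labelling, $|g(v[p])|\le\frac12$ for every $p\in\Omega\times[1,T]$ and $g\in\mathcal G_p$.

*Proof.* Let $p=(x,t)$. If $x$ is refreshed at $t$, then $|g(v[p])|\le2\delta/\tau$. Suppose it is not.

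Let $Q_0\subset\dots\subset Q_L$ be the tiles containing $p$, with start times $t=t_0\ge\dots\ge t_L=0$. Let $Q_j$ be the smallest of them that is tested. It passes, since otherwise $Q_{j-1}$ would be tested or, if $j=0$, the cell would be refreshed.

Consider a refresh at $(x',t')$ with $t_j\le t'<t$. Choose $1\le i\le j$ with $t_i\le t'<t_{i-1}$. The tile $Q_{i-1}$ starts after $t'$ and is never queued, so $Q_i$ is not near $(x',t')$. As $t'$ lies in the period of $Q_i$,
$$|x'-x|>\Gamma2^i\ge\Gamma\sqrt{t-t'}.$$
Thus no refresh after the test of $Q_j$ changes a label on $\Pi(p)$ or at $p$.

At the test, $\|Q_j\|\le\theta_j+\eta\le3\theta$. Each gauge at $p$ then had absolute value at most $3\theta|Q_j|^{1/P}\le\frac38$. By Lemma 5.4 its final value differs by at most $2\delta/\tau\le\frac18$. ∎

**Theorem 5.6 (Accuracy).** We have $|v-u|\le T\tau$, so Query returns $u$ to within $\varepsilon$. At every $p\in\Omega\times[1,T]$ that is not a near-tie, the piece in force is the one that attains $F_p(u[p])$.

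*Proof.* Write $F_p=\mathsf F(\varphi_1,\varphi_2,\dots)$, where the $\varphi_j$ are the pieces. The expression $\mathsf F$ is nondecreasing, and it commutes with applying one increasing function to all its arguments. Let $\varphi_i$ be the piece in force at $p$, selected at $\bar\xi$. Put
$$\bar y_j=(\varphi_j-\varphi_i)(\bar\xi),\qquad y_j=(\varphi_j-\varphi_i)(v[p]).$$
Then $\mathsf F(\bar y)=0$. Lemma 5.5 says that $\phi_-(\bar y_j)\le y_j\le\phi_+(\bar y_j)$, where $\phi_\pm(c)=c\pm(|c|+\tau)/2$. Both functions are increasing, so $\phi_-(0)\le\mathsf F(y)\le\phi_+(0)$. That is,
$$|F_p(v[p])-\varphi_i(v[p])|\le\tau/2.$$
Also $v(p)=\varphi_i(v[p])$, except for an error of at most $\delta$ on the first step of a hold. Hence $|v(p)-F_p(v[p])|\le\tau$. As $F_p$ is $1$-Lipschitz, induction gives $|v-u|\le t\tau$ at time $t$. Finally $T\tau+\delta\le\varepsilon$.

If $p$ is not a near-tie, each gap $s$ has the same sign at $v[p]$ as at $u[p]$, and $|s(v[p])|>\varepsilon-2T\tau>\tau/2$. By Lemma 5.5, $s(\bar\xi)$ has that sign too. So the pieces have the same strict order at $\bar\xi$ and at $u[p]$, and $\mathsf F$ selects the same one. ∎

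## 6 The accounting

We first bound the cost of one operation. We then charge tests to refreshes, and refreshes to the variation.

### 6.1 One change affects few distinct summaries

**Lemma 6.1 (Cost of an operation).** Initialization, Set and Probe take $\Lambda^{O(P)}$ work, and Query takes $\Lambda^{O(1)}$ work, in the worst case.

*Proof.* The *zone* of a level-$\ell$ tile is the set of points within $2\cdot2^\ell$ of it in space and $2\cdot4^\ell$ in time. By induction, a summary depends only on the labels in the zone.

We store each summary with the start time $t_Q$ as one more variable. Sources are affine in time, so $q_Q$, $y$ and $\Phi_Q$ have degrees at most $2$, $1$ and $P$ in $(z,t_Q)$. Two tiles of one level whose zones carry the same pattern of labels then have the same stored summary.

Computing a summary, from the labels or from the summaries of $\mathcal C(Q)$, requires linear algebra and affine substitution in $O(D)$ variables. This costs $D^{O(P)}$. At initialization we compute the null summary of each level.

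A *column* is the sequence of tiles with a given cube. We keep a dictionary of the columns that have been touched. Each is stored as a balanced search tree of runs of tiles that share a summary.

A call to Set at $(x,t)$ meets the zones of $5^d$ columns per level. After the call, every cell has a constant label on $[t,T]$ and the null label after $T$. The tiles of an affected column therefore fall into four groups.

- Those whose zone ends before $t$ are unchanged.
- Those whose zone lies within the times $[t,T]$ form one run.
- Those whose zone begins after $T$ form one null run.
- The rest have a zone that contains time $t$ or time $T$. There are at most ten.

We split off the tail of the column and append $O(1)$ new runs, working upward from level $\mu$. This computes $O(L)$ summaries in all, and each search or split costs $O(\Lambda)$.

A descent solves one linear system and applies at most $L$ affine maps. Probe evaluates one further polynomial, or makes $O(D)$ queries. ∎

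**Theorem 6.2 (Prescribed motion).** Let $u(p)=a_p\cdot u[p]+f_p$ on $\Omega\times[1,T]$, with $|u_0|,|f_p|\le1$ and zero values outside $\Omega$. Suppose the rules of single cells are replaced online in chronological order, and that the coefficients, with the current rules continued to time $T$, are always diffusive. After $N\Lambda^{O(1)}$ preprocessing, a deterministic algorithm performs each replacement, and returns any requested value to within $\varepsilon$, in $\Lambda^{O(1)}$ worst-case work. In particular, the final slice costs $(N+K)\Lambda^{O(1)}$.

*Proof.* Use no gauges, $P=2$ and $\delta=\varepsilon$. Call Set once for each initial value, each initial rule and each replacement. The solution is bounded by $T+1$, so Theorem 5.3 and Lemma 6.1 apply. ∎

The number of regions does not appear. This is consistent with [13, Section 7], which counts the cells written by the schedule of that paper.

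### 6.2 Tests are charged to refreshes

**Lemma 6.3 (A failure has a cause).** Every tile that fails is near some refresh. Hence there are $O(L\Gamma^d)$ tests and queue operations per refresh.

*Proof.* We use induction on the level. A failed tile of level $0$ carries a gauge, so its cell is in $\Omega$ and is refreshed.

Let $Q$ fail at level $\ell\ge1$, and suppose it is near no refresh. At its test, $\|Q\|\ge\theta_\ell-\eta$. Since $\|Q\|^P$ is the mean of $\|R\|^P$ over the children $R$, some child has $\|R\|\ge\theta_\ell-\eta$ at that moment. This child carries a gauge, so it starts by time $T$ and is tested.

Any refresh between the two tests occurs during the period of $Q$, and so at a cell more than $\Gamma2^\ell$ from the cube of $Q$. It changes no label on $R$, and none on $\Pi(p)$ for $p\in R$. By Lemma 5.4, $\|R\|\ge\theta_\ell-2\eta$ when $R$ is tested. Since $\theta_\ell-3\eta\ge\theta_{\ell-1}$, the child fails. By induction it is near a refresh. Then so is $Q$, a contradiction.

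It follows that the parent of every queued tile other than the root is near a refresh. Each refresh is near $O(\Gamma^d)$ tiles per level. ∎

### 6.3 Refreshes are charged to the variation

**Lemma 6.4 (Refresh count).** The number of refreshes is at most each of
$$N+K+\frac{8b}{\theta}V_\tau(v)\qquad\text{and}\qquad N+K+Z+\frac{24b}{\theta}\mathcal B.$$

*Proof.* Installations account for $N+K$ refreshes. Consider any other refresh, at $(x,t)$. Let the previous refresh of $x$ be at time $t'$, with vector $\bar\xi$. No formula is installed at $x$ during $(t',t]$, and these intervals are disjoint for a given cell.

The tile $\{(x,t)\}$ failed, and its inputs already had their final values. It has at most $b^2$ gauges, so one of them has absolute value at least $(\theta-\eta)/b\ge\alpha$, where $\alpha=\theta/(2b)$. Let $s$ be the corresponding gap, and put $y=s(v[x,t])$ and $\bar y=s(\bar\xi)$. Then
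$$|y-\bar y|\ge\alpha(|\bar y|+\tau).\tag{4}$$

By (2), $|\psi_\tau(y)-\psi_\tau(\bar y)|\ge\alpha/2$. Replacing $\bar y$ by $s(v[x,t'])$ loses at most $2\delta/\tau\le\alpha/4$. So the interval contributes at least $\alpha/4$ to $V_\tau(v)$, which proves the first bound.

For the second, discard the at most $Z$ intervals for which $(x,t')$ is a near-tie. By Theorem 5.6, $y$ and $\bar y$ are within $4T\tau$ of $s(u[x,t])$ and $s(u[x,t'])$ respectively. In particular $|\bar y|\ge\varepsilon/2$, so (4) gives $|y-\bar y|\ge\alpha(|\bar y|+\varepsilon)/3$. By (2), $|\psi_\varepsilon(y)-\psi_\varepsilon(\bar y)|\ge\alpha/6$. Passing to the values along $u$ loses at most $8T\tau/\varepsilon\le\alpha/12$. So the interval contributes at least $\alpha/12$ to $V_\varepsilon(u)=\mathcal B$. ∎

**Theorem 6.5 (Free boundaries).** For a suitable $P$, Algorithm 1 processes any diffusive max–min stencil deterministically in
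$$(N+K+\mathcal B+Z)\,W$$
work. Afterwards any value of the solution can be read to within $\varepsilon$ in $\Lambda^{O(1)}$ work. The list of refreshes gives the active piece at every point that is not a near-tie.

*Proof.* Correctness is Theorem 5.6. By Lemmas 6.1 and 6.3 the work is $\Lambda^{O(P)}$ per refresh. By Lemma 6.4 the total is at most $N+K+\mathcal B+Z$ times
$$\Lambda^{O(P)}/\theta=\Lambda^{O(P)}2^{O(L/P)}.$$
Take $P=2\lceil\sqrt{L/\log\Lambda}\,\rceil$ and use $L=O(\log(nT))$. ∎

By the first bound of Lemma 6.4, the work is also at most $(N+K+V_\tau(v))W$.

## 7 Two problems with small variation

### 7.1 Optimal stopping

**Theorem 7.1.** Let $|G|,|f|\le1$ on $\Omega$, and let the time-independent coefficients $a_x$, taken on $\Omega\times[1,T]$, be diffusive. Define
$$u(x,0)=G(x),\qquad u(x,t)=\max\bigl(G(x),\ a_x\cdot u[x,t]+f(x)\bigr),$$
with $u=0$ outside $\Omega$. After $NW$ deterministic work, any value $u(x,t)$ with $t\le T$ can be read to within $\varepsilon$ in $\Lambda^{O(1)}$ work.

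*Proof.* There may be many near-ties, so we bound $V_\tau(v)$ directly. We claim that
$$v(x,t)\ge v(x,t-1)-2t\delta\qquad\text{for all }x\text{ and }1\le t\le T.$$
This is trivial outside $\Omega$. A refresh selects a piece that is largest at a vector within $\delta$ of $v[x,t]$. So at a refresh, $v(x,t)$ is at least the value of either piece minus $2\delta$. This proves the claim for $t=1$.

For $t\ge2$, let $\varphi$ be the piece in force at $(x,t-1)$. Whether or not $x$ is refreshed at $t$,
$$v(x,t)\ge\varphi(v[x,t])-2\delta\ge\varphi(v[x,t-1])-2t\delta=v(x,t-1)-2t\delta.$$
The middle step uses the induction hypothesis and the fact that $\varphi$ is nondecreasing and $1$-Lipschitz.

The only gap, $s(\xi)=a_x\cdot\xi+f(x)-G(x)$, is also nondecreasing and $1$-Lipschitz. Along $v$, the decreases of $\psi_\tau(s)$ at one cell therefore sum to at most $2T^2\delta/\tau\le1$. Its range has length $O(\Lambda)$, so its total variation is $O(\Lambda)$. Hence $V_\tau(v)=O(N\Lambda)$, while $K=0$. ∎

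For example, take an American option on $d$ assets with any bounded payoff that can be evaluated in constant time. Suppose its $T$-step lattice has a time-independent drift of order $T^{-1/2}$ around a walk of type (a), as in Proposition 3.2(d). By (D1), truncating the lattice to a cube of side $O(\sqrt T\log(1/\varepsilon))$ changes the price at its centre by at most $\varepsilon$. For inverse-polynomial $\varepsilon$ the lattice price then costs $T^{d/2+o(1)}$. Backward induction on the same cube costs $T^{d/2+1+o(1)}$.

### 7.2 The two-phase Stefan problem

Let $\Omega=[0,n)^d$, and call a cell *inner* if its $2d$ neighbours lie in $\Omega$. Let $\Delta$ be the discrete Laplacian. Fix constants $0<\kappa_\pm<1/(2d)$, and put
$$\beta(h)=\kappa_-\min(h,0)+\kappa_+\max(h-1,0).$$
The explicit enthalpy scheme is
$$h_{t+1}=h_t+\Delta\beta(h_t)\ \text{ at inner cells},\qquad h_{t+1}=h_t\ \text{ at the others}.$$
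A cell is solid if $h<0$, liquid if $h>1$, and partly melted in between. An initial temperature $\vartheta:\Omega\to[0,1]$ and a melting point $m$ determine $h_0$ through $\beta(h_0)=\vartheta-m$. We take $h_0=0$ where $\vartheta=m$.

A cell may now melt and freeze repeatedly. We control this by averaging over an ordered family of solutions, a device familiar from the study of generic regularity of free boundaries [11].

**Theorem 7.2.** Suppose $|\Delta\vartheta|\le\chi$ at inner cells, and let $m$ be uniform in $[0,1]$. A randomized algorithm does expected work $N(1+\chi T)W$, after which any value $h_t(x)$ with $t\le T$ can be read to within $\varepsilon$ in $\Lambda^{O(1)}$ work. The expectation is over $m$ and the algorithm's own choice. The error bound always holds.

*Proof.* We may assume $\varepsilon\le\kappa_+$. Put $\omega_0=\varepsilon/(8dTn^2)$ and draw $\omega$ uniformly from $[0,\omega_0]$. To break ties, add $\omega$ to the right side of the scheme at inner cells. In this proof $h_t$ denotes the perturbed solution. One step of the scheme preserves order, because $2d\kappa_\pm<1$.

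*Reduction.* We sum the temperature over time, following Duvaut [10]. Let $\phi(x)=\|x\|_2^2/(2d)$, so that $\Delta\phi=1$. Put
$$U_0=0,\qquad U_{t+1}=U_t+\beta(h_t)+\omega\phi.$$
By induction $h_t=h_0+\Delta U_t$ at inner cells. Moreover
$$\beta(h)=\begin{cases}\max\bigl(\kappa_+(h-1),\ \min(0,\kappa_-h)\bigr)&\text{if }\kappa_+\ge\kappa_-,\\ \min\bigl(\kappa_-h,\ \max(0,\kappa_+(h-1))\bigr)&\text{otherwise.}\end{cases}$$
So $U$ solves a max–min stencil with $K=0$. An inner cell has one hold and two pieces with linear parts $I+\kappa_\pm\Delta$. Every other cell has a single hold. The stencil is diffusive by Proposition 3.2(c), or by (a) if $\kappa_+=\kappa_-$. Its constants are $O(1)$, and we suppress the rescaling that makes them at most one.

Formulas are $1$-Lipschitz, so the perturbation moves $U$ by at most $T\omega_0n^2$ and $h$ by at most $\varepsilon/2$. Run Algorithm 1 with accuracy $\varepsilon'=\omega_0/T$. Recovering $h$ from $U$ adds an error of at most $4d\varepsilon'\le\varepsilon/2$.

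*Near-ties.* Each gap at $(x,t+1)$ is one of $\kappa_-h$, $\kappa_+(h-1)$ and their difference, evaluated at $h=h_t(x)$. If the difference is constant, it equals $\kappa_+>\varepsilon'$. For $t\ge1$, order preservation shows that raising $\omega$ raises $h_t(x)$ by at least as much at every inner cell. So $(x,t+1)$ is a near-tie with probability $O(\varepsilon'/\omega_0)=O(1/T)$. Including the points at time $1$, we get $\mathbb E Z=O(N)$.

*Crossings.* Fix $\omega$, write $h^m_t$ for the solution with melting point $m\in\mathbb R$, and put $\zeta=\chi+\omega_0$. Lowering $m$ raises $h_0^m$ by at least as much, and $|h_1^m-h_0^m|\le\zeta$. Hence $h_0^{m+\zeta}\le h_1^m\le h_0^{m-\zeta}$. By order preservation, $h_t^m$ is nonincreasing in $m$, and
$$h_t^{m+\zeta}\le h_{t+1}^m\le h_t^{m-\zeta}\qquad\text{for all }t.$$
Suppose exactly one of $h_t^m(x)$ and $h_{t+1}^m(x)$ lies in a given half-line. Then exactly one of $h_t^{m+\zeta}(x)$ and $h_t^{m-\zeta}(x)$ does. By monotonicity, this confines $m$ to an interval of length $2\zeta$.

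There are three gaps per inner cell, so $\mathbb E B(c)\le6\zeta NT$ for every $c$. Only levels $|c|=O(T)$ are crossed, and $\omega_0T\le1$. Integrating as in (1) gives $\mathbb E\mathcal B=O(N(1+\chi T)\Lambda)$. Now apply Theorem 6.5. ∎

If $\vartheta$ samples a fixed $C^2$ function on the unit cube, then $\chi=O(n^{-2})$. A fixed physical time corresponds to $T=\Theta(n^2)$. For inverse-polynomial $\varepsilon$ the expected work is then $N^{1+o(1)}$, against $\Theta(N^{1+2/d})$ for direct simulation. Writing out one slice already takes $N$ steps.

## 8 Discussion

**The zero level alone.** Theorem 6.5 charges for crossings of every level, while the free boundary involves only $B(0)$. We do not know whether $\mathcal B$ can be replaced by $B(0)$. Nor do we know whether $Z$ can be dropped in general. It enters only in Lemma 6.4, where the computed solution is compared with the true one.

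**The factor $W$.** With the boundary supplied, the overhead is polylogarithmic. The larger factor $W$ comes from replacing the maximum over a tile by a $P$-th moment, which passes exactly through the affine maps of Section 4.2. A summary of the maximum that composes as well, with polylogarithmic size and loss, would remove it.

**Beyond diffusion.** The general algorithm uses the random walk twice. Lemma 5.1 says that few numbers describe a solution inside a tile, and Lemma 5.4 says that a distant change takes long to matter. The first fails for transport, which carries fine detail over long distances. Whether total variation still governs the work for such stencils, or for exact values on many regions, is not settled here.
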